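# The noise floor for learning a quantum machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noiseless universal quantum machine is determined by its own experiments, while a noisy one generally is not. We ask how far apart two physical machines can be if no experiment distinguishes them. Suppose that a machine can run a unitary 3-design to within a small absolute constant, and that the circuits doing so are on average $\eta$-close to unitary. We prove that any machine of the same dimension with the same statistics differs from it by a unitary or anti-unitary transformation, one depolarizing parameter, and a remainder of order $\eta$ in diamond norm. The constants do not depend on the dimension, the noise may depend on the gate, and coherent errors do not contribute. For an $n$-qubit Clifford+T processor with gate errors below $c/n^2$, every gate is determined to within a constant times the decoherence per gate. This is optimal for every $n$. The first result fails if the 3-design is replaced by a 2-design or by informational completeness.

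---

Huang, Flammia and Preskill [1] study a classical agent that operates a quantum system whose preparations, gates and measurements are all unknown. They show that the agent can learn the intrinsic description of every operation if the system has a pure state, universal unitary gates and a nontrivial measurement. They also show that arbitrarily weak gate-dependent noise can make this impossible, even for one qubit.

Real machines are noisy, so one wants to know the size of the unlearnable part. Could two indistinguishable machines have tiny worst-case errors in one case and large ones in the other? Does the ambiguity grow with the number of qubits? The learning theorem of [1] needs exact unitaries and treats the dimension as a constant. Perturbative treatments of gauge freedom assume that both machines are close to the target [2], which is the point in question.

We show that, for a machine that can scramble its register, the ambiguity is governed by decoherence and is independent of size. Three case studies follow. Full proofs of the theorems are in Appendices A–D, and Appendix E discusses earlier work.

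## I. Foundations

### A. A formalism for the noise floor

As in [1], a *world model* $\mathcal W=(\{\rho_x\},\{\mathcal E_y\},\{\mathcal M_z\})$ assigns states, channels and POVMs in dimension $d\ge2$ to actions. Action and outcome sets are finite. An experiment prepares $\rho_x$, applies the composition $\mathcal E_w$ along a sequence $w$ of actions, and measures $\mathcal M_z$. We call the states $\mathcal E_w(\rho_x)$ *preparable*.

Two models are *weakly indistinguishable* if every experiment has the same outcome distribution in both. A model is *nondegenerate* if some two experiments with the same measurement have different outcome distributions.

Throughout, $\|\cdot\|$ is the diamond norm, and POVMs are regarded as channels with classical output. A *gauge* is an invertible linear map $T$ that preserves Hermiticity and trace. It acts by
$$T\cdot\mathcal W=(\{T\rho_x\},\{T\mathcal E_yT^{-1}\},\{\mathcal M_zT^{-1}\}).$$
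A *symmetry* is a unitary channel, possibly composed with the transpose $\Theta$. Models related by a symmetry are *equivalent*.

Let $\mathrm{dist}(\mathcal W,\mathcal W')$ be the largest distance between corresponding operations, minimized over models equivalent to $\mathcal W'$. We use the trace norm for states and the diamond norm otherwise. The *noise floor* is
$$\mathrm{floor}(\mathcal W)=\sup\{\mathrm{dist}(\mathcal W,\mathcal W'):\ \mathcal W'\text{ has dimension }d\text{ and is weakly indistinguishable from }\mathcal W\}.$$

An agent that knows only $d$ can reach this accuracy. At stage $k$ it estimates all experiments with at most $k$ maps to accuracy $1/k$, with failure probability $2^{-k}$, and outputs any model that fits. The set of models is compact, and almost surely every limit point of the outputs is weakly indistinguishable from $\mathcal W$. Conversely, no agent can guarantee an error below half the floor on all such models.

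### B. The floor is set by decoherence

The *decoherence* of a channel is its diamond distance to the nearest unitary channel. A random unitary channel $\mathcal C$ is a *3-design* if $\mathbb E\,\mathcal C^{\otimes3}$ equals the Haar average. The $n$-qubit Clifford group is an example [3].

**Definition.** A model is *$(\epsilon,\eta)$-scrambling* if there is a finitely supported random pair $(w,\mathcal C_w)$ such that $\mathcal C_w$ is a 3-design, $\mathbb E\|\mathcal E_w-\mathcal C_w\|\le\epsilon$, and the mean decoherence of $\mathcal E_w$ is at most $\eta$.

The agent need not know which sequences these are. Write
$$\Delta(X)=\operatorname{tr}(X)I/d,\qquad Q=\mathrm{id}-\Delta,\qquad D_\lambda=\lambda Q+\Delta .$$
The letters $c$ and $C$ denote a small and a large absolute constant.

**Theorem 1 (Noise floor).** *Let $\mathcal W$ be nondegenerate and $(c,\eta)$-scrambling. Let $\mathcal W'$ be any weakly indistinguishable model of the same dimension. Then $\mathcal W'$ is equivalent to $T\cdot\mathcal W$ for a gauge $T$ satisfying, for some real $\lambda\ne0$,*
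$$\|T-D_\lambda\|\le C(1+|\lambda|)\eta,\qquad \|T^{-1}-D_{1/\lambda}\|\le C(1+|\lambda|^{-1})\eta. \tag{1}$$
*Suppose also that $\mathcal W$ has a preparable state within $\eta$ of a pure state, and that one of the following holds:*

*(a) two experiments with the same measurement have outcome distributions at total variation distance at least $1-\eta$;*

*(b) $\mathcal W'$ also has a preparable state within $\eta$ of a pure state.*

*Then $\mathrm{dist}(\mathcal W,\mathcal W')\le C\eta$. In case (a), therefore, $\mathrm{floor}(\mathcal W)\le C\eta$.*

The conclusion covers every action, including very noisy ones that play no part in scrambling. Since $\eta$ can be much smaller than the gate errors, coherent errors can be learned down to the level of decoherence.

A universal model is nondegenerate and $(c,0)$-scrambling, so case (b) contains the uniqueness statement behind [1, Sec. I B]. The parameter $\lambda$ is the one found in [1, Sec. II A] for gate-independent Clifford noise. Equation (1) shows that it remains the only large ambiguity when the noise depends on the gate.

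Theorem 1 follows from a statement in which only one of the two descriptions has to be physical.

**Theorem 2 (A gauge cannot hide worst-case error).** *Let $(\Phi_w,\mathcal C_w,\mathcal U_w)$ be a finitely supported random triple of channels, where $\mathcal C_w$ is a 3-design and $\mathcal U_w$ is unitary. Let $T$ be a gauge and put $G_w=T^{-1}\Phi_wT$. Suppose*
$$\mathbb E\|G_w-\mathcal C_w\|\le\epsilon,\qquad \mathbb E\|G_w-\mathcal U_w\|\le\eta,\qquad \eta\le\epsilon\le c .$$
*Then there are a symmetry $\mathcal V$ and a real $\lambda\neq0$, positive if $d=2$, with the following property. After replacing $T$ by $\mathcal V^{-1}T$ and $\Phi_w$ by $\mathcal V^{-1}\Phi_w\mathcal V$, Eq. (1) holds, and*
$$\|TQ/\lambda-Q\|\le C\eta,\qquad \mathbb E\|\Phi_w-G_w\|\le C\eta. \tag{2}$$

*Proof idea.* The operator $\Gamma\mapsto\mathbb E\,\Phi_w\Gamma\mathcal C_w^{-1}$ on maps of traceless matrices has one eigenvalue near 1, and its eigenvector is essentially $T$. Bessel's inequality and a determinant comparison show that this eigenvector is close to a multiple of an orthogonal map in an average-case norm. Third moments force that map to be a symmetry, up to sign.

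Converting this estimate directly to diamond norm would cost a power of $d$. Instead, let $\kappa$ be the diamond-norm condition number of $T$ on traceless matrices. Iterating the operator from the identity reaches the eigenvector in $O(\log\kappa)$ steps. Every iterate comes from a channel and so has bounded norm, while the leading eigenvalue loses only a small power of $\kappa$. This gives $\kappa\le C\sqrt\kappa$, hence $\kappa=O(1)$. A second self-improving inequality reduces the error from $\epsilon$ to $\eta$. Details are in Appendix B. ∎

Taking $\mathcal U_w=\mathcal C_w$ gives, for arbitrary channels $\Phi_w$,
$$\min_{\text{symmetries }\mathcal V}\mathbb E\|\mathcal V^{-1}\Phi_w\mathcal V-\mathcal C_w\|\ \le\ C\inf_{\text{gauges }T}\mathbb E\|T^{-1}\Phi_wT-\mathcal C_w\|.$$
(The inequality is trivial if the infimum is at least $c$.) The right side is gauge invariant. Thus optimizing over gauges, even unphysical ones, understates the true mean diamond error of the Clifford group by at most an absolute factor.

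## II. Case studies

### A. A Clifford+T processor

Consider $n$ qubits with actions for $H$, $Z^{1/2}$ and $Z^{1/4}$ on each qubit and for CNOT on each pair. Each action implements a channel on the whole register, so crosstalk is allowed. A Clifford unitary takes $O(n^2)$ gates [4], and Theorem 1 alone would lose this factor. For the individual gates it can be removed.

**Theorem 3 (Floor per gate).** *Suppose that this model is nondegenerate, and that every gate is within $c/n^2$ of its target and has decoherence at most $\eta$. Then every weakly indistinguishable model of dimension $2^n$ is equivalent to one with $\|\mathcal E'_y-\mathcal E_y\|\le C\eta$ for all gates $y$.*

*Proof idea.* Theorem 2 makes the gauge well conditioned on traceless matrices. Each target has order dividing 8, so each $\mathcal E_y'$ has an approximate physical inverse and is $O(\eta)$-close to a unitary. A single change of basis, extracted from the gauge, then aligns all these unitaries. Details are in Appendix D. ∎

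State preparation and measurement may be arbitrarily poor here, provided the model is nondegenerate. The bound cannot be improved even if they are perfect. The next example uses the mechanism of [1, App. F], which rescales Pauli components.

**Proposition 4.** *For any $n$ and $0<q\le1/2$, consider the gates $(1-q)\mathcal C_y+q\Delta$, where $\mathcal C_y$ are the targets, with perfect preparation of $|0^n\rangle$ and perfect basis measurement. There is a weakly indistinguishable model with the same preparation and measurement whose Hadamard gate on qubit 1 is at distance at least $q/4$ from every symmetry image of the original.*

*Proof.* Put $P(\rho)=\operatorname{tr}(X_1\rho)X_1/d$, $t=q/2$ and $t'=t/(1+t)$. The gauge $T=\mathrm{id}+tP$ has inverse $\mathrm{id}-t'P$ and leaves the state, the measurement and $\Delta$ unchanged. For a unitary channel $\mathcal C$,
$$T\mathcal CT^{-1}-\mathcal C=tP\mathcal C-t'\mathcal CP-tt'P\mathcal CP .$$
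Each of the three maps has the form $\rho\mapsto\operatorname{tr}(A\rho)B/d$ with Hermitian contractions $A,B$. Its normalized Choi matrix therefore has operator norm at most $d^{-2}$. Since $t+t'+tt'=q$ and $\Delta$ has Choi matrix $I/d^2$, the new gates are completely positive.

The new Hadamard gate sends $Z_1$ to $(1-q)(1+t)X_1$. Every symmetry image of the old one multiplies the trace norm of $Z_1$ by $1-q$. The distance is thus at least $(1-q)t\ge q/4$. ∎

### B. Is informational completeness enough?

A model is informationally complete if its preparable states and its effects both span the Hermitian matrices. This does not prevent a gauge from concentrating weak noise on one level.

**Proposition 5.** *For every $d\ge3$ there is an informationally complete model with a pure state, property (a) with $\eta=0$, and one gate of decoherence at most $3/(d-1)$, whose floor is at least $1/2-3/(d-1)$.*

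*Proof.* Put $r=d-1$ and use the basis $|0\rangle,\dots,|r-1\rangle,|\bot\rangle$. For $K=K_0\oplus1$ define
$$\Psi_K(\rho)=K\rho K^\dagger+\operatorname{tr}[(I-K^\dagger K)\rho]\,|\bot\rangle\langle\bot| .$$
Then $\Psi_K\Psi_{K'}=\Psi_{KK'}$, and $\Psi_K$ is a channel when $K$ is a contraction. With $a=2^{-1/r}$, set
$$K|j\rangle=a|j+1\bmod r\rangle,\qquad S|j\rangle=a^{r-1-j}|j\rangle .$$
The gate $\Psi_K$ is within $4(1-a)\le3/r$ of the unitary shift. The gauge $\Psi_S$ turns it into $\Psi_{K'}$, where $K'=SKS^{-1}$ is the shift with weights $1,\dots,1,\frac12$. This channel sends $|r-1\rangle$ to a state with eigenvalues $\frac14,\frac34$, so its decoherence is at least $1/2$.

The gauge fixes the state $|r-1\rangle$ and the projective test for it. That test separates zero from one application of the gate perfectly. Finally, add a spanning set of states and the POVM $\{\Psi_S^\dagger(M_b)\}$, where $\{M_b\}$ is any informationally complete POVM. Both models remain physical because $\Psi_S$ is a channel. ∎

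### C. Is a 2-design enough?

The overlap estimates in [1] use only second moments of random unitaries. Theorem 1 needs more.

**Proposition 6.** *In dimension 5, the noiseless Clifford gates with the state $|0\rangle$ and the basis measurement have positive floor, although they form a 2-design.*

*Proof.* Let $\zeta=e^{2\pi i/5}$. The Clifford group is a 2-design [5]. It is generated by the shift $X$, the clock $Z$, $\mathrm{diag}(\zeta^{j^2})$ and the Fourier matrix, all with entries in $\mathbb Q(\zeta)$. Every outcome probability is $0$, $1/5$ or $1$.

Apply the field automorphism $\zeta\mapsto\zeta^2$ to all entries. It commutes with complex conjugation, so it preserves unitarity and these rational probabilities. It changes the commutator $ZXZ^{-1}X^{-1}$ from $\zeta$ to $\zeta^2$, whereas a symmetry can only give $\zeta^{\pm1}$. ∎

## III. Conclusion

For a machine that scrambles, the unlearnable part of the intrinsic description consists of one depolarizing parameter and a remainder of the order of the decoherence. The results assume a known dimension and concern the limit of many experiments. We have not optimized the constants or bounded the number of experiments.

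Two questions remain. Can the threshold $c/n^2$ in Theorem 3 be relaxed to $c/n$? What replaces Theorem 1 when the machine may have a small hidden memory?

---

## Appendix A: Notation and basic lemmas

All $O(\cdot)$ constants are absolute. For maps, $\Gamma=\Lambda+O(\delta)$ refers to the diamond norm.

Let $H_0$ be the real space of traceless Hermitian matrices, of dimension $N=d^2-1$. Let $\mathcal A=\{\Gamma:\Gamma=Q\Gamma Q\}$. This is an algebra with unit $Q$, and inverses of its elements are taken in $\mathcal A$. Its Hermiticity-preserving elements are the real operators on $H_0$. For these, put
$$\tau(\Gamma)=\operatorname{Tr}(\Gamma)/N,\qquad\langle\Gamma,\Lambda\rangle=\tau(\Gamma^\dagger\Lambda),\qquad|\Gamma|^2=\langle\Gamma,\Gamma\rangle .$$
The functional $\tau$ extends to $\mathcal A$, and $|\tau(\Gamma)|\le\|\Gamma\|$ because it is an average of eigenvalues. For trace-preserving $\Phi$, put $\Phi^\circ=\Phi Q\in\mathcal A$. Then $(\Phi\Psi)^\circ=\Phi^\circ\Psi^\circ$.

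The normalized Choi matrix satisfies $\operatorname{tr}J(\Gamma)^\dagger J(\Lambda)=\operatorname{Tr}(\Gamma^\dagger\Lambda)/d^2$. For a channel, $1\ge\operatorname{tr}J(\Phi)^2\ge(1+N|\Phi^\circ|^2)/d^2$. Hence
$$|\Phi^\circ|\le1,\qquad\|\Phi^\circ\|\le\|Q\|\le2. \tag{3}$$

**Lemma A.1.** *If $\Phi$ is a channel and $\|\Phi^\circ-Q\|\le\delta$, then $\|\Phi-\mathrm{id}\|\le2\delta$.*

*Proof.* We have $\Phi-\mathrm{id}=(\Phi^\circ-Q)+X\operatorname{tr}(\cdot)$ with $X=\Phi(I/d)-I/d$. Let $\psi$ project onto a top eigenvector of $X$. Then $1=\|\Phi(\psi)\|_1\ge\|\psi+X\|_1-\delta=1+\|X\|_1-\delta$. ∎

**Lemma A.2.** *If $A,B$ are channels in dimension $d$ and $\|BA-\mathrm{id}\|\le\delta$, then $A$ is within $20\delta$ of a unitary channel.*

*Proof.* We may assume $\delta\le1/10$. As the dimensions agree, $B$ is invertible, and $\|B^{-1}\|=\|A(BA)^{-1}\|\le(1-\delta)^{-1}$.

Let $\psi$ be a pure state of the system and a reference. Take a spectral decomposition $(A\otimes\mathrm{id})\psi=\sum_iq_i\phi_i$. The states $\xi_i=(B\otimes\mathrm{id})\phi_i$ satisfy $\|\xi_i-\xi_j\|_1\ge1.8$ for $i\neq j$. If $\operatorname{tr}(\psi\xi_i)\ge5/6$, then $\|\xi_i-\psi\|_1\le2/\sqrt6<0.9$, so this happens for at most one $i$. Since $\sum_iq_i(1-\operatorname{tr}\psi\xi_i)\le\delta/2$, the other indices have total weight at most $3\delta$.

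It follows that the complementary output $A^c(\rho)$ has an eigenvalue at least $1-3\delta$ for every state $\rho$. By the minimax theorem, one environment state $\pi$ satisfies $\operatorname{tr}\pi A^c(\rho)\ge1-3\delta$ for all $\rho$. Its top eigenvector $e$ satisfies $\pi\preceq|e\rangle\langle e|+3\delta I$. The Kraus operator $K$ associated with $e$ therefore obeys $K^\dagger K\succeq(1-6\delta)I$.

So $A$ is within $6\delta$ of $K(\cdot)K^\dagger$. That map is within $12\delta$ of conjugation by the unitary polar factor of $K$. ∎

**Lemma A.3.** *If $\Omega$ is orthogonal on $H_0$ and $J(\Omega+\Delta)$ has an eigenvalue at least $1-\delta$, then $|\Omega-\mathcal V^\circ|^2\le11\delta$ for some unitary channel $\mathcal V$.*

*Proof.* Use the inner product $(\Gamma,\Lambda)=\operatorname{Tr}(\Gamma^\dagger\Lambda)/d^2$. The eigenvector gives $\mathcal K=K(\cdot)K^\dagger$ with $\operatorname{tr}K^\dagger K=d$ and $(\Omega+\Delta,\mathcal K)\ge1-\delta$. Let $\mathcal V$ be conjugation by a unitary polar factor of $K$. The singular values of $\mathcal K$ sum to $\|K\|_1^2$, so
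$$(\Omega+\Delta,\mathcal K)\le\|K\|_1^2/d^2=(\mathcal V,\mathcal K).$$
All three maps are unit vectors. Thus the squared distance from $\Omega+\Delta$ to $\mathcal V$ is at most $8\delta$. Finally, $d^2/N\le4/3$. ∎

**Lemma A.4.** *Let $\Pi$ be a rank-one projection of norm at most 2 on a finite-dimensional complex normed space. Let $F$ be within $\delta\le c$ of $\Pi$ in operator norm. Then $F=pP+Z$, where the spectral projection $P$ for the disc $|z-1|<1/2$ has rank one, $PZ=ZP=0$, and $p-1$, $P-\Pi$, $Z$ are all $O(\delta)$.*

*Proof.* On the boundary circle, $(z-\Pi)^{-1}=\Pi/(z-1)+(1-\Pi)/z$ has norm at most 10. Integrating the Neumann series for $(z-F)^{-1}$ gives $P=\Pi+O(\delta)$, so $P$ has rank one. Then $Z=F(1-P)$ and $(p-1)P=FP-P$ are $O(\delta)$. ∎

## Appendix B: Proof of Theorem 2

Replacing $(T,\Phi_w)$ by $(\mathcal V^{-1}T,\mathcal V^{-1}\Phi_w\mathcal V)$ for a symmetry $\mathcal V$ leaves $G_w$ unchanged and keeps $\Phi_w$ a channel. We call this *absorbing* $\mathcal V$.

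### Step A. Leading eigenvectors

Define operators on $\mathcal A$ by
$$F(\Gamma)=\mathbb E\,G_w^\circ\Gamma\mathcal C_w^{-1},\qquad\tilde F(\Gamma)=\mathbb E\,\mathcal C_w^{-1}\Gamma G_w^\circ .$$
They are transposes of each other under the pairing $\tau(\Lambda\Gamma)$. By Schur's lemma and the design property, both are within $2\epsilon$ of $\Pi(\Gamma)=\tau(\Gamma)Q$.

Lemma A.4 gives spectral projections of the form $\Gamma\mapsto\tau(L\Gamma)R$ and $\Gamma\mapsto\tau(\Gamma R)L$, with $\tau(LR)=1$. Evaluating them at $Q$ and normalizing $\tau(R)=1$ yields
$$R=Q+O(\epsilon),\qquad L=Q+O(\epsilon),\qquad p=1+O(\epsilon).$$
Since $F$ and $\tilde F$ are real operators, $p$, $R$ and $L$ are real. For $m\ge1$,
$$\|F^m\Gamma-p^m\tau(L\Gamma)R\|\le(C\epsilon)^m\|\Gamma\|,\qquad\|\tilde F^m\Gamma-p^m\tau(\Gamma R)L\|\le(C\epsilon)^m\|\Gamma\|. \tag{4}$$

Define $F'$ and $\tilde F'$ in the same way with $\Phi_w$ in place of $G_w$. Then
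$$F'(\Gamma)=T^\circ F\big((T^\circ)^{-1}\Gamma\big),\qquad\tilde F'(\Gamma)=\tilde F(\Gamma T^\circ)(T^\circ)^{-1}. \tag{5}$$
Their eigenvectors for $p$ are
$$R'=T^\circ R/\lambda,\qquad L'=\lambda L(T^\circ)^{-1},$$
where we choose $\lambda>0$ so that $|R'|=1$. Note that $L'R'=LR$.

### Step B. The gauge is nearly orthogonal on average

As an $N^2\times N^2$ matrix, $F'=\mathbb E\,\Phi_w^\circ\otimes\mathcal C_w^\circ$. By Schur orthogonality, the entries of $\sqrt N\,\mathcal C_w^\circ$ are orthonormal random variables. Bessel's inequality and (3) bound the squared Frobenius norm of $F'$ by $\mathbb E|\Phi_w^\circ|^2\le1$. Since $F'R'=pR'$, we can write
$$F'=pR'\langle R',\cdot\rangle+Y,\qquad YR'=0,$$
where $Y$ has Frobenius norm at most $\sqrt{1-p^2}=O(\sqrt\epsilon)$.

The vector $L'^\dagger$ is a $p$-eigenvector of the adjoint of $F'$, and $\langle R',L'^\dagger\rangle=1$. Hence $p(L'^\dagger-R')=Y^*L'^\dagger$ and $|L'|^2=1+|L'^\dagger-R'|^2$. These imply
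$$|L'^\dagger-R'|=O(\sqrt\epsilon),\qquad|L'|=1+O(\epsilon). \tag{6}$$

All eigenvalues of $L'R'=LR$ on $H_0$ are $1+O(\epsilon)$. Apply the arithmetic–geometric mean inequality to the singular values of $R'$ and of $L'$. The mean singular value of $R'$ is at least
$$|\det R'|^{1/N}\ge\frac{1-O(\epsilon)}{|\det L'|^{1/N}}\ge\frac{1-O(\epsilon)}{|L'|}=1-O(\epsilon).$$
The orthogonal polar factor $\Omega$ of $R'$ therefore satisfies
$$\langle\Omega,R'\rangle=1-O(\epsilon),\qquad|\Omega-R'|=O(\sqrt\epsilon). \tag{7}$$

Put $\Omega_w=\Omega\mathcal C_w\Omega^{-1}$ and $\delta_w=1-\langle\Omega_w,\Phi_w^\circ\rangle\ge0$. Then
$$1-\mathbb E\delta_w=\langle\Omega,F'\Omega\rangle=p\langle\Omega,R'\rangle^2+\langle\Omega,Y(\Omega-R')\rangle=1-O(\epsilon).$$
The matrix $J(\Phi_w)$ is a state, and $\operatorname{tr}J(\Omega_w+\Delta)J(\Phi_w)\ge1-\delta_w$. Lemma A.3 thus gives unitary channels $\mathcal V_w$ with
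$$\mathbb E|\Omega_w-\mathcal V_w^\circ|^2=O(\epsilon). \tag{8}$$

### Step C. The gauge is nearly a symmetry on average

By Schur–Weyl duality, the unitarily invariant real trilinear forms on $H_0$ are spanned by
$$s(X_1,X_2,X_3)=\operatorname{Re}\operatorname{tr}(X_1X_2X_3),\qquad f(X_1,X_2,X_3)=\operatorname{Im}\operatorname{tr}(X_1X_2X_3).$$
Here $s$ is symmetric and $f$ is antisymmetric. For $d=2$, $s=0$.

Let $t\in\{s,f\}$ be nonzero, viewed as a vector in $H_0^{\otimes3}$. Its marginal on each factor is scalar by Schur's lemma. Applying $\Gamma$ to one factor therefore gives a vector of Euclidean norm $|\Gamma|\,\|t\|_2$. Since $\mathcal V_w^{\otimes3}$ fixes $t$, telescoping gives
$$\|\Omega_w^{\otimes3}t-t\|_2=\|(\mathcal V_w^{-1}\Omega_w)^{\otimes3}t-t\|_2\le3|\Omega_w-\mathcal V_w^\circ|\,\|t\|_2 .$$
Put $t'=(\Omega^{-1})^{\otimes3}t$. By (8),
$$\mathbb E\|\mathcal C_w^{\otimes3}t'-t'\|_2^2=O(\epsilon)\|t\|_2^2 .$$
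For a 3-design, the left side is twice the squared distance from $t'$ to the invariant tensors. The tensor $t'$ has the same norm and permutation symmetry as $t$. Hence $\|t'\mp t\|_2^2=O(\epsilon)\|t\|_2^2$ for one choice of sign.

Negating $\lambda$ negates $R'$, $L'$ and $\Omega$, and so negates both $s'$ and $f'$. Absorbing $\Theta$ negates only $f'$. We can therefore arrange that $s'$ is close to $s$ and $f'$ is close to $f$. If $d=2$, we keep $\lambda>0$.

Take an orthonormal Hermitian basis $\{B_a\}$ with $B_0=I/\sqrt d$. Put $\mu_{abc}=\operatorname{tr}(B_aB_bB_c)$, and define $\mu'$ in the same way from $B'_a=(\Omega+\Delta)B_a$. The Choi matrix $J=J(\Omega+\Delta)=d^{-1}\sum_aB_a'\otimes\Theta(B_a)$ satisfies
$$\operatorname{tr}J^3=d^{-3}\sum_{abc}\mu'_{abc}\overline{\mu_{abc}} .$$
The case $\Omega=Q$ shows that $\|\mu\|_2^2=d^3$, and $\mu'$ has the same norm. Entries with a zero index agree, because $\Omega$ is orthogonal. The other entries are those of $s+if$ and $s'+if'$. Therefore
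$$\operatorname{tr}J^3=1-\frac{\|\mu'-\mu\|_2^2}{2d^3}=1-O(\epsilon).$$

Since $\operatorname{tr}J^2=1$, the top eigenvalue of $J$ is at least $\operatorname{tr}J^3$. Apply Lemma A.3 and absorb the resulting unitary. Now $|\Omega-Q|=O(\sqrt\epsilon)$. By (6) and (7), the same bound holds for $|R'-Q|$ and $|L'-Q|$. The identity $2\tau(\Gamma)=1+|\Gamma|^2-|\Gamma-Q|^2$ gives
$$\tau(R')=1+O(\epsilon),\qquad\tau(L')=1+O(\epsilon). \tag{9}$$

### Step D. From the average case to the diamond norm

With these choices made, let $\kappa=\|T^\circ\|\,\|(T^\circ)^{-1}\|\ge1$. For independent $w_1,\dots,w_m$, define the channels
$$A_m=\mathbb E\,\Phi_{w_m}\cdots\Phi_{w_1}\mathcal C_{w_1}^{-1}\cdots\mathcal C_{w_m}^{-1},\qquad B_m=\mathbb E\,\mathcal C_{w_m}^{-1}\cdots\mathcal C_{w_1}^{-1}\Phi_{w_1}\cdots\Phi_{w_m}.$$
Then $A_m^\circ=F'^m(Q)$ and $B_m^\circ=\tilde F'^m(Q)$. By (4) and (5),
$$\|A_m^\circ-p^m\tau(L')R'\|\le2\kappa(C\epsilon)^m,\qquad\|B_m^\circ-p^m\tau(R')L'\|\le2\kappa(C\epsilon)^m. \tag{10}$$

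Take $c$ small enough that $C\epsilon\le1/16$ and that $p$, $\tau(R')$, $\tau(L')$ are at least $1/2$. Let $m\ge1$ be the least integer with $16^m\ge\kappa$. Then (3) and (10) give
$$\|R'\|,\ \|L'\|\le8\cdot2^m\le16\,\kappa^{1/4}.$$
On the other hand,
$$\kappa=\|R'R^{-1}\|\,\|L^{-1}L'\|\le4\|R'\|\,\|L'\|.$$
Thus $\kappa=O(\sqrt\kappa)$, and so $\kappa=O(1)$.

Now use (9) and (10) with $m=1$. They give $A_1^\circ=R'+O(\epsilon)$ and $B_1^\circ=L'+O(\epsilon)$, hence $(B_1A_1)^\circ=Q+O(\epsilon)$. By Lemmas A.1 and A.2, $A_1$ is within $O(\epsilon)$ of a unitary channel. After absorbing it,
$$T^\circ/\lambda=R'R^{-1}=Q+O(\epsilon).$$

### Step E. Removing the coherent errors

Absorb a further unitary and rescale $\lambda$ by a positive factor so as to minimize $\delta=\|S\|$, where $S=T^\circ/\lambda-Q$. The minimum exists by compactness, and $\delta=O(\epsilon)$. With $\eta_w=\|G_w-\mathcal U_w\|$,
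$$\Phi_w^\circ=(Q+S)G_w^\circ(Q+S)^{-1}=\mathcal U_w^\circ+S\mathcal U_w-\mathcal U_wS+O(\delta^2+\eta_w). \tag{11}$$

Consider the channels $A=\mathbb E\,\Phi_w\mathcal U_w^{-1}$ and $B=\mathbb E\,\mathcal U_w^{-1}\Phi_w$. Since $\mathbb E\|\mathcal U_w-\mathcal C_w\|\le2\epsilon$, twirling $S$ by $\mathcal U_w$ in either order gives $\tau(S)Q+O(\epsilon\delta)$. Put $\gamma=\eta+\epsilon\delta$. Then
$$A^\circ=Q+\big(S-\tau(S)Q\big)+O(\gamma),\qquad B^\circ=Q-\big(S-\tau(S)Q\big)+O(\gamma).$$
So $(BA)^\circ=Q+O(\gamma)$. Lemmas A.1 and A.2 give $A=\mathcal V+O(\gamma)$ for a unitary channel $\mathcal V$. Consequently
$$(1-\tau(S))\,\mathcal V^{-1}(Q+S)=Q+O(\gamma).$$
Minimality now gives $\delta=O(\eta+\epsilon\delta)$. For small $c$ this means $\delta=O(\eta)$, which is the first part of (2).

Equation (11) and Lemma A.1, applied to $\mathcal U_w^{-1}\Phi_w$, give $\|\Phi_w-\mathcal U_w\|=O(\eta+\eta_w)$. This proves the second part of (2).

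### Step F. The identity component

The channel $\bar{\mathcal U}=\mathbb E\,\mathcal U_w$ is unital and within $2\epsilon$ of $\Delta$. Suppose a trace-one matrix $\sigma$ is fixed by a map within $O(\eta)$ of $\bar{\mathcal U}$. Then $X=\sigma-I/d$ obeys
$$\|X\|_1\le2\epsilon\|X\|_1+O(\eta)(1+\|X\|_1),$$
so $\|X\|_1=O(\eta)$.

This applies to a fixed state $\sigma'$ of $\mathbb E\,\Phi_w$. It also applies to $\sigma=T^{-1}\sigma'$, which is fixed by $\mathbb E\,G_w$. Hence
$$T(I/d)-I/d=(\sigma'-I/d)-T^\circ(\sigma-I/d)$$
has trace norm $O((1+|\lambda|)\eta)$. Together with (2), this is the first bound in (1). Exchanging $\sigma$ and $\sigma'$ and using $\lambda(T^\circ)^{-1}=Q+O(\eta)$ gives the second. ∎

## Appendix C: Proof of Theorem 1

**Lemma C.1.** *If $\mathcal W$ is nondegenerate and $(c,\eta)$-scrambling, then every weakly indistinguishable model $\mathcal W'$ of the same dimension equals $T\cdot\mathcal W$ for a gauge $T$.*

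*Proof.* Equation (4) holds with $G_w=\mathcal E_w$. Let $P_0$ project onto a nonzero subspace of $H_0$ that is invariant under all gates. The maps $p^{-m}F^m(P_0L^{-1})$ send $H_0$ into that subspace and converge to the invertible map $\tau(P_0)R$. So the gates act irreducibly on $H_0$.

The differences of preparable states span an invariant subspace, which is nonzero by nondegeneracy. Hence the preparable states span all Hermitian matrices.

For Hermitian $X$, let $\alpha(X)=(\operatorname{tr}M_{zb}\mathcal E_w(X))_{w,z,b}$, where $M_{zb}$ are the POVM elements. The kernel of $\alpha$ is an invariant subspace of $H_0$. It is proper by nondegeneracy, so $\alpha$ is injective.

Define $\alpha'$ from $\mathcal W'$. Weak indistinguishability gives $\alpha'(\mathcal E'_w\rho'_x)=\alpha(\mathcal E_w\rho_x)$. Thus the range of $\alpha'$ contains the $d^2$-dimensional range of $\alpha$, and $\alpha'$ is injective with the same range. The map $T=\alpha'^{-1}\alpha$ sends $\mathcal E_w\rho_x$ to $\mathcal E'_w\rho'_x$, so it intertwines the gates. It also satisfies $\mathcal M'_zT=\mathcal M_z$, so it preserves the trace. ∎

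Apply Theorem 2 with $\Phi_w=\mathcal E'_w$, with $\mathcal U_w$ a unitary channel nearest to $\mathcal E_w$, and with $\min(\eta,c)$ in place of $\eta$. This proves (1).

For the remaining claim we may assume that $\eta$ is small, since $\mathrm{dist}\le2$. Let $\rho$ be preparable and within $\eta$ of a pure state $\psi$. Since $T\rho$ is a state,
$$\|D_\lambda\psi\|_1\le1+O((1+|\lambda|)\eta).$$
The eigenvalues of $D_\lambda\psi$ are $\lambda+(1-\lambda)/d$, once, and $(1-\lambda)/d$, with multiplicity $d-1$. Its trace norm is at least $\lambda$ when $\lambda\ge1$. It is at least $|\lambda|+(1+|\lambda|)/3$ when $\lambda<0$ and $d\ge3$. As $\lambda>0$ for $d=2$, in all cases
$$-3/5\le\lambda\le1+O(\eta).$$

In case (b), the same bounds hold for $1/\lambda$. In case (a), two preparable states satisfy
$$2(1-\eta)\le\|T(\rho_0-\rho_1)\|_1\le2|\lambda|(1+O(\eta)),$$
by (2). Either way, $\lambda=1+O(\eta)$. Then (1) puts both $T$ and $T^{-1}$ within $O(\eta)$ of the identity. Every operation of $T\cdot\mathcal W$ is therefore within $O(\eta)$ of its counterpart in $\mathcal W$. ∎

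## Appendix D: Proof of Theorem 3

**Lemma D.1 (One change of basis for all gates).** *Let $\|\hat T-\mathrm{id}\|\le c$. There is a unitary channel $\mathcal V$, depending only on $\hat T$, such that all unitary channels $\mathcal U,\mathcal U'$ satisfy*
$$\|\mathcal V\mathcal U'\mathcal V^{-1}-\mathcal U\|\le C\|\mathcal U'\hat T-\hat T\mathcal U\|.$$

*Proof.* Matrices carry the operator norm in this proof. For a map $\Gamma$, define
$$\mathcal K_\Gamma(Y)=\int\Gamma^\dagger(g)\,Y\,g^\dagger\,dg,$$
using Haar measure on $U(d)$. The norm of $\mathcal K_\Gamma$ is at most $\|\Gamma\|$, and $\mathcal K_{\mathrm{id}}(Y)=\operatorname{tr}(Y)I/d$. Lemma A.4 gives $\mathcal K_{\hat T}=pP+Z$, with eigenvector $X=P(I)=I+O(c)$. Let $v=(XX^\dagger)^{-1/2}X$, and let $\mathcal V$ be conjugation by $v$.

Let $u,u'$ implement $\mathcal U,\mathcal U'$. Put $\Gamma=\mathcal U'^{-1}\hat T\mathcal U$ and $\gamma=\|\Gamma-\hat T\|$. Invariance of the Haar measure gives
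$$\mathcal K_\Gamma(Y)=u^\dagger\,\mathcal K_{\hat T}(uYu'^\dagger)\,u' .$$
So $Y=u^\dagger Xu'$ satisfies $\mathcal K_\Gamma Y=pY$, and hence $(\mathcal K_{\hat T}-p)Y=O(\gamma)$. Applying $1-P$ and inverting $Z-p$ gives $(1-P)Y=O(\gamma)$.

Thus $Y=zX+O(\gamma)$ for a scalar $z$. Since $X$ and $Y$ have equal norms, we may take $|z|=1$. We obtain $Xu'=zuX+O(\gamma)$.

By the binomial series, the map $M\mapsto(MM^\dagger)^{-1/2}M$ is Lipschitz, with an absolute constant, on matrices with $\|MM^\dagger-I\|_\infty\le1/2$. Applying it to both sides gives $vu'=zuv+O(\gamma)$. ∎

We now prove Theorem 3. Put $\epsilon_0=c/n^2$ and assume, without loss of generality, that $\eta\le\epsilon_0$. Compile each Clifford unitary into $O(n^2)$ gates. Errors add under composition, so the model is $(O(c),O(n^2\eta))$-scrambling.

For small $c$, Lemma C.1 and Theorem 2 apply. After absorbing a symmetry, $T^\circ=\lambda(Q+S)$ with $\|S\|=O(n^2\eta)=O(c)$. Put $\hat T=\mathrm{id}+S$, which is unital and trace preserving.

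Fix a gate $y$, and let $\mathcal U$ be a unitary channel nearest to $\mathcal E_y$. Then
$$(\mathcal E'_y)^\circ=(\hat T\mathcal U\hat T^{-1})^\circ+O(\eta). \tag{12}$$
The target has order dividing 8, so $\|\mathcal U^8-\mathrm{id}\|\le16\epsilon_0$. Therefore
$$\hat T\mathcal U^8\hat T^{-1}-\mathcal U^8=[S,\mathcal U^8-\mathrm{id}]\,\hat T^{-1}=O(n^2\eta\,\epsilon_0)=O(\eta).$$

Raise (12) to the eighth power and apply Lemma A.1. This gives $\mathcal U^{-8}(\mathcal E_y')^8=\mathrm{id}+O(\eta)$. By Lemma A.2, with $B=\mathcal U^{-8}(\mathcal E_y')^7$, we have $\mathcal E'_y=\mathcal U'+O(\eta)$ for a unitary channel $\mathcal U'$.

Both $\mathcal U'$ and $\hat T\mathcal U\hat T^{-1}$ are unital, so (12) implies $\mathcal U'\hat T=\hat T\mathcal U+O(\eta)$. Lemma D.1 now yields
$$\mathcal V\mathcal E'_y\mathcal V^{-1}=\mathcal E_y+O(\eta),$$
with the same $\mathcal V$ for every $y$. ∎

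## Appendix E: Related work

### Gauge freedom and randomized benchmarking

Proctor et al. [6] showed the consequences of gauge dependence for the usual error measures. The learnable parameters of Pauli noise are classified in [7], and first-order gauge invariants of general small errors in [2].

Step A is the eigenoperator construction of Wallman [8], with diamond-norm perturbation estimates of the kind developed by Helsen et al. [9]. Those works start from gates near the ideal ones and construct a convenient gauge, which need not be physical. Theorem 2 goes in the opposite direction, from an arbitrary gauge to the physical gates.

Parseval's identity is applied to benchmarking in [10]. The use of Fourier coefficients and polar factors in Step B follows the theory of approximate representations [11]. Rounding by a leading Kraus operator appears in [12], and a square-root version of Lemma A.2 can be obtained from [13]. The main additions here are the condition-number argument of Step D, the refinement in Step E, and Appendix D.

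### Self-testing under a dimension assumption

Nöller et al. certify single-qubit gates with a diamond error of order the square root of the test error [14]. They also certify ideal $n$-qubit Clifford and universal gate sets, with a robustness statement whose exponents and constants are unspecified [15]. Exact uniqueness of the noiseless qubit Clifford model is therefore already known.

Robust versions of Wigner's theorem for prepare-and-measure experiments have dimension-dependent bounds [16]. For general approximate symmetries of the state space, some dependence on the dimension is unavoidable [17].

These robustness results compare approximately ideal behavior with an ideal model. We compare two noisy models with identical statistics, which makes the linear gauge available. We know of no earlier bound on the distance between such models that is independent of the dimension, or that depends only on decoherence.

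The connection between third moments and Wigner symmetries, used approximately in Step C, appears in exact form in [18]. Galois conjugation of Clifford unitaries, used in Proposition 6, is studied in [19].
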